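# The Quadratic Endpoint of Riemannian Interior Point Methods: A Sharp Threshold and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian interior point method of Obara, Okuno, and Takeda updates its barrier parameter by $\mu_{k+1}=c\mu_k^{1+r}$ with $r<1$, and it needs no inner iteration near a nondegenerate solution. We ask what happens at $r=1$. We show that the rescaled residuals then follow a quadratic map. This map determines an exact threshold for $c$, above which the method converges Q-quadratically without inner iterations from every admissible point near the solution. Our main result is that the behavior below the threshold admits no algorithmic description. It is undecidable whether the method, started on the central path arbitrarily close to the solution, ever needs its inner iteration. This holds for every fixed rational $c>0$, and already for nondegenerate linear programs with rational data. From any Diophantine equation we construct a linear program on which full Newton steps converge Q-quadratically if the equation is unsolvable, and lose strict feasibility otherwise.

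**Keywords** Riemannian optimization · Interior point method · Local convergence · Undecidability

**Mathematics Subject Classification** 90C51 · 90C30 · 03D35

## 1 Introduction

Our setting is the problem

$$\min_{x\in\mathcal M} f(x)\quad\text{subject to}\quad g(x)\ge 0,\quad h(x)=0,\tag{1}$$

where $\mathcal M$ is a Riemannian manifold, $f,g,h$ are smooth, and $g$ has $m\ge1$ components.

An interior point method (IPM) for (1) lowers a barrier parameter $\mu$ in an outer iteration and restores approximate centrality in an inner iteration. Gould et al. [9] showed, in Euclidean space, that one full Newton step can eventually replace the inner iteration. Obara, Okuno, and Takeda [15] proved this for (1). Under the standard nondegeneracy conditions, their update

$$\mu_{k+1}=c\,\mu_k^{1+r},\qquad 0<r<1,\tag{2}$$

gives convergence of order $1+r$. Both analyses require $\mu_k^2=o(\mu_{k+1})$. This leaves a natural question: *for which problems and constants $c$ does the inner iteration remain unnecessary at $r=1$?*

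Quadratically convergent IPMs are known for linear programs [14], nonlinear programs [7, 19], and manifolds [12]. They adapt the barrier parameter or the step length to the current iterate, so they do not answer this question.

Complicated dynamics have been observed in a different IPM, affine scaling. Castillo and Barnes [6] found chaos on a particular linear program. Bruin et al. [4] analyzed a quadratic model for the rescaled complementarity products, obtained by discarding the second-order term of the step. In our setting that term is the one that survives. For the simplex method, predicting the path is PSPACE-complete [1, 8]. The set of good starting points of Newton's method can be undecidable in the real-number model [3], which is a statement about real inputs rather than Turing computability.

In the Turing model, undecidability is known for polynomial differential equations [5, 10] and replicator dynamics [2]. The difficulty of carrying such results through a discretization is discussed in [2]. Positivity for one orbit of one quadratic map was recently shown to be undecidable [17]. That statement does not suffice here, for three reasons:

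- Linear programs produce only the special maps $u\mapsto\mathbf 1+u\circ Mu$ with $M^\top=-M$.
- Strictly feasible runs are confined to a simplex.
- The algorithm follows the map only approximately.

### 1.1 Our Contribution

1. We identify the quadratic map that governs the endpoint $r=1$, for any retraction. It gives the exact threshold $c^*$ for the one-step guarantee of [15] (Theorem 4.1). Doubling $c$ after each rejected step then upgrades near-quadratic convergence to Q-quadratic convergence (Corollary 4.1). This part is elementary.
2. We prove that it is undecidable whether a run started on the central path ever needs the inner iteration, even for nondegenerate rational linear programs (Theorem 5.1 and Corollary 5.1). We know of no earlier undecidability theorem for an IPM.

Table 1 places these results among the earlier ones.

**Table 1** Local behavior of IPMs at a nondegenerate solution.

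| Reference | Rule | Local behavior |
|---|---|---|
| [7, 12, 19] | adaptive $\mu$ and step length | quadratic |
| [9, 15] | (2), $r<1$, full steps | order $1+r$ |
| **Theorem 4.1** | $r=1$, $c>c^*$, full steps | Q-quadratic, with $c^*$ sharp |
| **Theorem 5.1** | $r=1$, any fixed rational $c$, full steps | undecidable |

### 1.2 Paper Organization

Section 2 collects preliminaries and Section 3 states the method. Section 4 derives the threshold, Section 5 treats linear programs, and Section 6 concludes. The two constructions behind the main theorem are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Optimality Conditions

We write $\circ$ for the entrywise product and $\mathbf 1$ for the vector of ones. For $\omega=(x,y,z)$, let $\mathcal L(\omega)=f(x)-y^\top g(x)+z^\top h(x)$ and

$$F(\omega)=\big(\operatorname{grad}_x\mathcal L(\omega),\ g(x)\circ y,\ h(x)\big),\qquad \bar e=(0,\mathbf 1,0).$$

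These are vector fields on the product of $\mathcal M$ with the multiplier space. Let $J=\nabla F$ be the covariant derivative. We fix a retraction $R$ on $\mathcal M$ and extend it by addition in the multipliers.

**Assumption A1.** The point $\omega^*$ is a KKT point of (1) that satisfies strict complementarity, the linear independence constraint qualification, and the second-order sufficient condition.

Under A1, $J(\omega^*)$ is nonsingular [15, Section 4.1].

### 2.2 Two Classical Theorems

**Theorem 2.1** (Davis, Putnam, Robinson, Matiyasevich; see [13]). *No algorithm decides whether a given multivariate polynomial with integer coefficients has an integer zero.*

**Theorem 2.2** (Kronecker). *Every forward orbit of a linear flow on a torus is dense if its frequencies are linearly independent over $\mathbb Q$.*

We apply Theorem 2.2 with square roots of distinct primes as frequencies.

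## 3 The Method

Fix $\theta>0$. We call $\omega$ *strictly feasible* if $g(x)>0$ and $y>0$. We call it *$\mu$-admissible* if, in addition,

$$\|\operatorname{grad}_x\mathcal L(\omega)\|\le\theta\mu,\qquad \|g(x)\circ y-\mu\mathbf 1\|\le\theta\mu,\qquad\|h(x)\|\le\theta\mu .$$

These are the stopping conditions of [15] with linear forcing functions. The extrapolation of [15] is the full Newton step

$$\mathcal N_\mu(\omega)=R_\omega\big(-J(\omega)^{-1}(F(\omega)-\mu\bar e)\big).$$

> **Algorithm 1.** Given $c>0$, $\mu_0>0$, and a $\mu_0$-admissible point $\omega_0$, repeat for $k=0,1,\dots$:
>
> 1. Set $\mu_{k+1}=c\mu_k^2$.
> 2. If $\mathcal N_{\mu_{k+1}}(\omega_k)$ is defined and $\mu_{k+1}$-admissible, take it as $\omega_{k+1}$.
> 3. Otherwise, call an inner iteration that returns a $\mu_{k+1}$-admissible point $\omega_{k+1}$.

Arithmetic is exact throughout.

## 4 Local Convergence Analysis

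We suppose A1 in this section.

### 4.1 The Limiting Quadratic Map

Let $\hat F(\omega)$ be the parallel transport of $F(\omega)$ to $\omega^*$ along the minimizing geodesic. Since $\mathrm D\hat F(\omega^*)=J(\omega^*)$, the map $\hat F$ is a chart near $\omega^*$. In particular, $\|F(\omega)\|=\Theta(\operatorname{dist}(\omega,\omega^*))$.

For a tangent vector $u$ at $\omega^*$, put $\xi=J(\omega^*)^{-1}u$, and let $\operatorname{acc}(\xi)$ be the initial acceleration of $t\mapsto R_{\omega^*}(t\xi)$. Define

$$Q(u)=\tfrac12\nabla^2F(\omega^*)[\xi,\xi]+\tfrac12J(\omega^*)\operatorname{acc}(\xi),\qquad T_c(u)=\bar e+Q(u)/c .$$

The map $Q$ is homogeneous quadratic. Its last term vanishes for second-order retractions.

**Lemma 4.1.** *As $\omega\to\omega^*$ and $\nu\downarrow0$,*

$$\hat F(\mathcal N_\nu(\omega))=\nu\bar e+Q(\hat F(\omega))+O\big(\|F(\omega)\|^3+\nu\|F(\omega)\|+\nu^2\big).$$

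*Proof.* Let $\Delta$ be the Newton step and $\gamma(t)=R_\omega(t\Delta)$. By Taylor's theorem, the transport of $F(\gamma(1))$ back along $\gamma$ is

$$F(\omega)+J(\omega)\Delta+\tfrac12\nabla^2F(\omega)[\Delta,\Delta]+\tfrac12J(\omega)\gamma''(0)+O(\|\Delta\|^3).$$

The first two terms sum to $\nu\bar e$, and the field $\bar e$ is parallel. Moving the base point of the quadratic terms to $\omega^*$ costs $O((\|F\|+\nu)^3)$. Finally, the transport of $\Delta$ to $\omega^*$ is $-J(\omega^*)^{-1}\hat F(\omega)+O(\nu+\|F\|^2)$. ∎

Put $u_k=\hat F(\omega_k)/\mu_k$. For bounded $u_k$, a full step gives

$$u_{k+1}=T_c(u_k)+O(\mu_k).\tag{3}$$

Under (2) with $r<1$, the same lemma gives $u_{k+1}=\bar e+O(\mu_k^{1-r})$. So the rescaled iteration forgets its past in one step when $r<1$, and it does not when $r=1$.

### 4.2 The Threshold for Q-Quadratic Convergence

Let $\mathcal B$ be the set of $u=(u^1,u^2,u^3)$ with $\|u^1\|,\|u^2-\mathbf 1\|,\|u^3\|\le\theta$ and $u^2\ge0$. It is compact and convex, and $\bar e$ is an interior point. Hence

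$$c^*=\inf\{c>0:T_c(\mathcal B)\subseteq\mathcal B\}$$

is finite.

**Theorem 4.1.**

1. *Let $c>c^*$. If $\omega_0$ is sufficiently close to $\omega^*$ and $\mu_0$ is sufficiently small, then Algorithm 1 never calls the inner iteration. Moreover, $\operatorname{dist}(\omega_{k+1},\omega^*)=\Theta(\operatorname{dist}(\omega_k,\omega^*)^2)$ and $\omega_k\to\omega^*$.*
2. *Let $c<c^*$. For every sufficiently small $\mu_0$, there is a $\mu_0$-admissible point within $O(\mu_0)$ of $\omega^*$ from which the first step is rejected.*

*Proof.* By strict complementarity, one of $g_i(x)$ and $y_i$ is positive near $\omega^*$ for each $i$. So a nearby $\omega$ is $\mu$-admissible exactly when $u=\hat F(\omega)/\mu$ lies in $\mathcal B$ and $u^2>0$.

For item 1, choose $c'<c$ with $T_{c'}(\mathcal B)\subseteq\mathcal B$. Since $T_c=(1-c'/c)\bar e+(c'/c)T_{c'}$, the set $T_c(\mathcal B)$ is a compact subset of the interior of $\mathcal B$. Each step has length $O(\mu_k)$, so (3) applies inductively and every step is accepted. For $k\ge1$, the norm $\|u_k\|$ is bounded above and away from zero. Thus $\operatorname{dist}(\omega_k,\omega^*)=\Theta(\mu_k)$.

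For item 2, continuity gives an interior point $u$ of $\mathcal B$ with $T_c(u)\notin\mathcal B$. Take $\omega_0=\hat F^{-1}(\mu_0u)$ and use (3). ∎

The threshold need not be known in advance.

**Corollary 4.1.** *Let $\theta<\sqrt m$. Modify Algorithm 1 by setting $\mu_{k+1}=\min\{\mu_k/2,c\mu_k^2\}$ and doubling $c$ after each call of the inner iteration. If $\omega_k\to\omega^*$, then there are finitely many calls and the convergence is Q-quadratic.*

*Proof.* Infinitely many calls would give $\mu_k^2/\mu_{k+1}\to0$. By Lemma 4.1, the rescaled residual of the trial point would then tend to $\bar e$, and all late steps would be accepted. Hence $c$ is eventually constant. Admissibility and $\theta<\sqrt m$ give $\|F(\omega_k)\|=\Theta(\mu_k)$. ∎

Below $c^*$, a run that starts on the central path may still succeed.

**Example 4.1.** Give $\mathcal M=(0,\infty)$ the metric $dx^2/x^2$ and the retraction $R_x(\xi)=xe^{\xi/x}$. Let $f=-x$, $g=1-x$, and $\theta=1$. From the central path, $y$ stays equal to $1$, and $s_k=g(x_k)/\mu_k$ obeys

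$$s_{k+1}=1-s_k^2/(2c)+O(\mu_k),\qquad s_0=1.$$

Testing $s=2$ shows that $c^*\ge2$. Yet the run from the central path succeeds for all $c>1/2$ and small $\mu_0$. Indeed, the limiting map sends $[0,b]$ into its interior whenever $1<b<\min\{2,\sqrt{2c}\}$. For $c<1/2$, the first step is infeasible.

The next section shows that no such calculation is possible in general.

## 5 Application to Linear Programming

For a skew-symmetric $M\in\mathbb Q^{n\times n}$, consider

$$\min_{x\in\mathbb R^n}\ \mathbf 1^\top x\quad\text{subject to}\quad x\ge0,\quad \mathbf 1+Mx\ge0,\tag{4}$$

with the Euclidean metric and $R_x(\xi)=x+\xi$. Let $\omega(x)$ be the point $x$ together with the multipliers $(\mathbf 1+Mx,\,x)$. The solution $\omega^*=\omega(0)$ satisfies A1. We have

$$F(\omega(x))=(0,H(x),H(x)),\qquad H(x)=x\circ(\mathbf 1+Mx).$$

Since $\mathrm DH(0)=I$, the central point for small $\mu$ is $\omega(H^{-1}(\mu\mathbf 1))$. By a *central start* we mean either this point for $\mu=\mu_0$ or its approximation $\omega(\mu_0\mathbf 1)$. The latter is rational when $\mu_0$ is.

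### 5.1 Undecidability

**Theorem 5.1.** *Fix rationals $c>0$ and $\theta_\infty\in(0,1)$. From an integer polynomial $\mathcal D$ one can compute a rational skew-symmetric matrix $M$ and a rational $\bar\mu>0$ with the following property. Let $0<\mu_0\le\bar\mu$, let $\omega_0$ be a central start for (4), and iterate*

$$\mu_{k+1}=c\mu_k^2,\qquad\omega_{k+1}=\mathcal N_{\mu_{k+1}}(\omega_k).$$

1. *If $\mathcal D$ has no integer zero, then every $\omega_k$ is strictly feasible, $\|g(x_k)\circ y_k-\mu_k\mathbf 1\|_\infty\le\theta_\infty\mu_k$, and $\omega_k\to\omega^*$ Q-quadratically.*
2. *If $\mathcal D$ has an integer zero, then some $\omega_k$ is not strictly feasible.*

**Corollary 5.1.** *Fix a rational $c>0$, and apply Algorithm 1 to (4) with $\theta=2n$. Each of the following questions is undecidable.*

1. *Given $M$ and a rational $\mu_0$, does the run from $\omega(\mu_0\mathbf 1)$ ever call the inner iteration?*
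2. *Given $M$, does the run from the central point avoid the inner iteration for all sufficiently small $\mu_0$?*
3. *Given $M$, and with an inner iteration that returns central points, does that run make only finitely many calls for all sufficiently small $\mu_0$?*

*Proof.* In the first case of Theorem 5.1, every step is accepted. In the second, a call occurs. If the call returns the central point, the theorem applies again from there, so there are infinitely many calls. Now use Theorem 2.1. ∎

### 5.2 Proof of Theorem 5.1

The proof has two parts. The first encodes $\mathcal D$ in the cubic term of a map, in a way that tolerates arbitrary higher-order errors. The second makes that cubic term appear in the dynamics of a linear program.

We identify $\mathbb C^p$ with $\mathbb R^{2p}$, and polynomial maps are understood in the real sense. Let $z^{(0)}$ be the first coordinate of $z\in\mathbb C^p$. A *pseudo-orbit* of a homogeneous cubic map $C$ is a finite or infinite sequence with

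$$|z_{k+1}-z_k-C(z_k)|\le|z_k|^{13/4}.$$

We write $\sigma_k=|z_k^{(0)}|$.

**Proposition 5.1.** *From $\mathcal D$ one can compute a rational homogeneous cubic map $C:\mathbb C^p\to\mathbb C^p$ with $C(iz)=iC(z)$, a vector $\zeta\in\mathbb Q^p$ with $\zeta^{(0)}=1$, and rationals $\sigma_*>0$ and $B\ge1$, such that the following holds. Consider a pseudo-orbit with $\sigma_0>0$, with $|z_0/z_0^{(0)}-\zeta|\le\sigma_*$, and with $\sigma_k\le\sigma_*$ at every index except possibly the last. Then, whenever the terms are defined:*

- *(a) $|z_k|\le B\sigma_k$ and $\sigma_{k+1}\le2\sigma_k$;*
- *(b) if $\sigma_k\ge B\sigma_0$, then $\sigma_{k+1}\ge\sigma_k+\sigma_k^3$;*
- *(c) if $\mathcal D$ has no integer zero, then $\sigma_k\le\sigma_0$;*
- *(d) if $\mathcal D$ has an integer zero, then the sequence is finite.*

*Proof.* See Appendix A. ∎

Let $S$ be a finite set with weights $\pi$ and an antisymmetric kernel $a$. Multiplying functions on $S$ pointwise, define

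$$(Av)(s)=\sum_{s'\in S}a(s,s')\pi(s')v(s'),\qquad d=A\mathbf 1,\qquad T(v)=dv+(1+v)Av.\tag{5}$$

**Proposition 5.2.** *Let $\delta>0$ be rational and smaller than a certain absolute constant. From $\mathcal D$ one can compute $S$, positive rational weights $\pi$ of sum one, a rational antisymmetric kernel $a$ with $\|d\|_\infty\le\delta$, and a rational $\eta>0$, such that the following holds for every infinite sequence with*

$$\|v_0+d\|_\infty\le\eta,\qquad\|v_{k+1}-T(v_k)\|_\infty\le\eta2^{-k}.\tag{6}$$

*If $\mathcal D$ has no integer zero, then $\|v_k\|_\infty\le2\delta$ for all $k$. Otherwise, some $v_k$ has an entry that is at most $-1$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 5.1.* Apply Proposition 5.2 with $\delta\le\theta_\infty/4$. Antisymmetry gives $\sum_s\pi(s)d(s)=0$. Choose $n$ so that all the numbers $n\pi(s)(1-d(s))$ are integers. They sum to $n$. Give that many indices $j\in\{1,\dots,n\}$ the type $s_j=s$, and put

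$$M_{jl}=c\,a(s_j,s_l)/n .$$

We identify vectors that are constant on each type with functions on $S$. On such vectors, $Mu=cA((1-d)u)$.

The map $x\mapsto\omega(x)$ is affine. By uniqueness of the Newton step, $\omega_k=\omega(x_k)$, where $x_{k+1}=x_k+\Delta_k$ is the Newton iterate for $H(x)=\mu_{k+1}\mathbf 1$. Since $H$ preserves the vectors that are constant on types, every $x_k$ is such a vector. Also,

$$H(x_{k+1})=\mu_{k+1}\mathbf 1+\Delta_k\circ M\Delta_k .$$

Put $u_k=H(x_k)/\mu_k$. Skew-symmetry gives $\mathbf 1^\top u_k=n$. Near the solution, strict feasibility means $u_k>0$. As long as it holds, $u_k$ is bounded, $x_k=O(\mu_k)$, and $\Delta_k=-\mu_ku_k+O(\mu_k^2)$. Therefore

$$u_0=\mathbf 1+O(\mu_0),\qquad u_{k+1}=\mathbf 1+c^{-1}u_k\circ Mu_k+O(\mu_k),$$

with constants computable from $M$ and $c$.

Set $v_k=(1-d)u_k-1$. Since $-d+(1+v)A(1+v)=T(v)$, the bounds (6) hold along the strictly feasible part of the run, provided $\bar\mu$ is small enough. A finite sequence satisfying (6) extends to an infinite one by exact iteration.

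If $\mathcal D$ has no integer zero, induction gives $\|v_k\|_\infty\le2\delta$ and hence $\|u_k-\mathbf 1\|_\infty\le4\delta$ for all $k$. In particular, $\|\omega_k-\omega^*\|=\Theta(\mu_k)$. If $\mathcal D$ has an integer zero, a run that stayed strictly feasible would satisfy (6) and $v_k>-1$ forever. This contradicts Proposition 5.2. ∎

## 6 Conclusion

For $r<1$, the standard assumptions settle the local behavior of the extrapolated IPM. At $r=1$, they settle it only above an explicit threshold for $c$. Below that threshold, the behavior of the run from the central path is undecidable, even for linear programs whose solution is obvious.

The constructed programs are very large, and we make no claim about floating-point computation. Two questions remain.

1. **Fixed size.** Our dimension $n$, and with it the Euclidean tolerance $\theta$, depends on $\mathcal D$. Can either be fixed?
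2. **Other starting points.** Our proof uses the self-duality of (4) and the symmetry of the central start. Can the dichotomy hold on an open set of primal-dual starting points?

## Appendix A: Proof of Proposition 5.1

Notation introduced in an appendix is local to it. In both appendices, every choice of a sufficiently small or large constant is effective. The constants come from bounds on explicit functions, rational linear algebra, and Gronwall's inequality. Theorem 2.2 is used only to show that an event eventually occurs, and it affects no constant.

The *defect* of a Lipschitz curve $\vartheta(\tau)$ with respect to a vector field $W$ is $|\dot\vartheta-W(\vartheta)|$. Curves are defined on an interval starting at $\tau=0$, and bounds on the defect hold almost everywhere.

### A.1 A Search on a Torus

We detect integers with trigonometric functions, following Richardson [18]. To make the detection survive errors, we reset the phases repeatedly.

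**Lemma A.1.** *One can compute a vector field $W$ and a function $P$ on a torus, both rational polynomials in the sines and cosines of the angles, with $|P|\le1/100$. One can also compute a point $\vartheta^{\rm in}$ with rational sines and cosines, and $\epsilon_1>0$, such that every curve starting within $\epsilon_1$ of $\vartheta^{\rm in}$ with defect at most $\epsilon_1e^{-\tau}$ satisfies the following.*

1. *If $\mathcal D$ has no integer zero, then $P(\vartheta(\tau))\le-\epsilon_1e^{-\tau}$.*
2. *If $\mathcal D$ has an integer zero and the curve is defined on $[0,\infty)$, then the integrals of $P(\vartheta(\tau))$ over bounded intervals are unbounded above.*

*Proof.* **Test function.** Let $\mathcal D$ have $m$ variables, and let $b=\max\{1,\deg\mathcal D\}$. Define the polynomial

$$E(x_0,\dots,x_m)=\big(x_0^b\,\mathcal D(x_1/x_0,\dots,x_m/x_0)\big)^2+(x_0-6)^2 .$$

If $\mathcal D$ has an integer zero, then $E<1/4$ at some point of the lattice $(2\pi\mathbb Z)^{m+1}$. Otherwise, $E\ge4$ on this lattice.

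In the latter case, let $\Delta$ be the distance from $x$ to the lattice, and let $L(x)$ bound $|\nabla E|$ on $x+[-\pi,\pi]^{m+1}$. Then

$$E(x)\ge4-L\Delta\ge3-L^2\Delta^2/4,\qquad\sum_j(1-\cos x_j)\ge2\Delta^2/\pi^2 .$$

Compute an integer $K_0$ such that $K(x)=K_0(1+|x|^2)^{\deg E}$ dominates $2L(x)^2$. The function

$$G_0(x)=2-E(x)-K(x)\sum_j(1-\cos x_j)$$

is at most $-1$ everywhere if $\mathcal D$ has no integer zero. Otherwise, it exceeds $7/4$ somewhere.

**The field.** We use angles $\beta,\theta_j,\psi_j$ for $0\le j\le m$. Let $N=2\deg E+2$, let $p_0,\dots,p_m$ be distinct primes, and put

$$q=\sin\beta,\qquad x_j=\frac{\sin\theta_j\cos\theta_j}{\cos^2\theta_j+q^2},\qquad\gamma_j=\frac{q^{3N}}{q^{4N}+\sin^4\theta_j}.$$

Where $q\neq0$, define a field $W^0$ by

$$\beta'=-q^2,\qquad\theta_j'=\cos^2\theta_j+p_j\sin^2\theta_j,\qquad\psi_j'=x_j'-\gamma_j\sin\psi_j .$$

Here $x_j'$ is the derivative of $x_j$ along the first two equations. Let

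$$G=2-E(x)-K(x)\sum_j(1-\cos\psi_j).$$

Take $R$ to be $q^2$ times a product of powers of the denominators above, chosen so that $W=RW^0$ and $P=RG/q$ are trigonometric polynomials. Scale $R$ by a positive rational so that $R\le1/2$ and $|P|\le1/100$. The initial point has $\theta_j=\psi_j=0$ and a small $\beta>0$ with rational sine and cosine. Write $t_0$ for its cotangent. We choose $t_0$ large first, and then $\epsilon_1$ small.

**The clock.** Put $t=\cot\beta$, so that $q=(1+t^2)^{-1/2}$ and $t'=1$ along $W^0$. The quantities $1/R$, $|W^0|$, and $|\nabla x_j|$ are bounded by a constant times a power of $t$.

As long as $t_0-1\le t\le t_0+1+\tau$, the defect is at most $\epsilon_1e^{t_0+1-t}$. For small $\epsilon_1$, this gives

$$R/2\le dt/d\tau\le3R/2<1 .$$

So the bounds on $t$ persist, $t$ increases, and $t\to\infty$ if $\tau\to\infty$.

Use $t$ as the independent variable, and let $\eta_j=\psi_j-x_j$, with $\psi_j$ lifted to $\mathbb R$. For small $\epsilon_1$, we have $|\eta_j|\le t^{-N}$ initially, and

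$$\frac{d\theta_j}{dt}=\cos^2\theta_j+p_j\sin^2\theta_j+e_j,\qquad\frac{d\eta_j}{dt}=-\gamma_j\sin(\eta_j+x_j)+\tilde e_j,\tag{7}$$

where $|e_j|,|\tilde e_j|\le t^{-N}$.

**Resetting the phases.** The constants in this step do not depend on $t_0$. While $|\eta_j|\le1$, (7) gives

$$d|\eta_j|/dt\le-\tfrac12\gamma_j|\eta_j|+\gamma_j|x_j|+t^{-N}.$$

On an interval $I=[t,t+4\pi]$, the angle $\theta_j$ moves with speed in $[1/2,p_j+1]$. It therefore makes at least one turn and at most a bounded number of turns. Also, $|x_j|\le|\sin\theta_j|/q$. Substituting $\sin\theta_j=t^{-N}s$ near each zero of the sine, and using the integrability of $(1+|s|)/(1+s^4)$, we obtain

$$\int_I\gamma_j\ge2b_0,\qquad\int_I\gamma_j|x_j|=O(t^{1-N})$$

for a constant $b_0>0$. Hence

$$\sup_I|\eta_j|\le|\eta_j(t)|+O(t^{1-N}),\qquad|\eta_j(t+4\pi)|\le e^{-b_0}|\eta_j(t)|+O(t^{1-N}).$$

For large $t_0$, we have $(1+4\pi/t)^N\le e^{b_0/2}$. Induction then gives $|\eta_j|=O(t^{1-N})$ throughout, and in particular $|\eta_j|<1$. Since $K(x)=O(t^{N-2})$, enlarging $t_0$ gives $|G-G_0(x)|\le1/4$ along the curve.

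**Conclusion.** If $\mathcal D$ has no integer zero, then $G\le-3/4$, so $P\le-R/2$. Since $1/R$ grows at most polynomially in $\tau$, item 1 holds for small $\epsilon_1$.

Suppose that $\mathcal D$ has an integer zero. As $t\to\infty$, we have $x_j\to\tan\theta_j$ locally uniformly where $\cos\theta_j\ne0$. So there is a nonempty open set $\mathcal O$ of angles $\theta$ on which $G\ge1$ at all late times.

The unperturbed equation for $\theta_j$ has period $2\pi/\sqrt{p_j}$ and is smoothly conjugate to a uniform rotation. The errors in (7) are integrable, so $\theta(t)$ is asymptotic to an unperturbed orbit. By Theorem 2.2 and the bound on its speed, $\theta(t)$ lies in $\mathcal O$ during arbitrarily late $t$-intervals of a fixed length. On these intervals,

$$\int P\,d\tau\ge\tfrac23\int q^{-1}\,dt\to\infty .\qquad∎$$

### A.2 A Quadratic Field with a Latch

We lower the degree by adding monomials as variables, as in [11], and we make the resulting invariant manifold attracting. A new variable $a$ records a successful search permanently.

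**Lemma A.2.** *One can compute a field $V(Z)=U(Z)-\Lambda(Z-\bar Z)$ on some $\mathbb C^{p-1}$, where $U$ is a polynomial map of degree at most two in $Z$ with rational coefficients and $\Lambda\in\mathbb Q$. One can also compute $Z^{\rm in}\in\mathbb Q^{p-1}$ and $\epsilon_2,B_1>0$ with the following properties. Let a curve start within $\epsilon_2$ of $Z^{\rm in}$, and let $a$ be the real part of its first coordinate.*

1. *If the defect is at most $\epsilon_2$, then $|Z|\le B_1$ and $-1\le a\le2$. Moreover, $a(\tau)\ge1/4$ implies $a\ge3/4$ from time $\tau+20$ on.*
2. *If the defect is at most $\epsilon_2e^{-\tau}$ and $\mathcal D$ has no integer zero, then $a<0$ throughout.*
3. *If the defect is at most $\epsilon_2e^{-\tau}$ on $[0,\infty)$ and $\mathcal D$ has an integer zero, then $a$ reaches $1/4$.*

*Proof.* Replace each angle $\vartheta_j$ by a pair $(c_j,s_j)$, and put $r_j^2=c_j^2+s_j^2$. In the variables $\xi=(a,c,s)$, consider the polynomial field

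$$\dot a=a^2(1-a)+P,\qquad\dot c_j=-s_jW_j+c_j(1-r_j^2),\qquad\dot s_j=c_jW_j+s_j(1-r_j^2).\tag{8}$$

Introduce a variable $X_\alpha$ for each nonconstant monomial $\xi^\alpha$ up to the degree of (8), with $X_{e_i}=\xi_i$. Let $U_{e_i}$ be the affine function obtained from the $i$th component of (8) by replacing each $\xi^\alpha$ with $X_\alpha$. For $|\alpha|\ge2$, fix $l$ with $\alpha_l>0$ and set

$$U_\alpha=\sum_i\alpha_iX_{\alpha-e_i}U_{e_i}-2\big(X_\alpha-X_{\alpha-e_l}X_{e_l}\big).$$

The point $Z^{\rm in}$ is given by $a=-1/2$, by $\vartheta^{\rm in}$, and by $X_\alpha=\xi^\alpha$.

Write $Z=X+iY$ and $\Delta_\alpha=X_\alpha-\xi^\alpha$. Consider the compact region where $-1\le a\le2$ and all of $|Y|$, $|\Delta_\alpha|$, $|r_j-1|$ are at most $1/10$. Choose $2\Lambda\ge2+\max\|\mathrm DU(X)\|$ over this region.

Suppose the defect is at most $w=\epsilon_2e^{-\lambda\tau}$, where $\lambda\in\{0,1\}$. Inside the region,

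$$\begin{aligned}
d|Y|/d\tau&\le-2|Y|+w,\\
\dot\Delta_\alpha&=-2\Delta_\alpha+O\Big(w+|Y|+\sum_{|\alpha'|<|\alpha|}|\Delta_{\alpha'}|\Big),\\
\dot r_j&=-r_j(1+r_j)(r_j-1)+O\Big(w+|Y|+\sum_\alpha|\Delta_\alpha|\Big).
\end{aligned}$$

This system is triangular, and each decay rate exceeds $3/2$. Successive applications of Gronwall's inequality show that $Y$, $\Delta_\alpha$, and $r_j-1$ are $O(w)$. The polar angles therefore form a curve with defect $O(w)$ for $W$, and

$$\dot a=a^2(1-a)+P(\vartheta)+O(w).$$

For small $\epsilon_2$, the last two terms total at most $1/50$ in absolute value. So the curve cannot leave the region, and $\dot a\ge3/64-1/50>1/40$ on $[1/4,3/4]$. This proves item 1.

Now let $\lambda=1$, and decrease $\epsilon_2$ so that Lemma A.1 applies and the error in $\dot a$ is at most $\epsilon_1e^{-\tau}$. If there is no integer zero, then $\dot a\le a^2(1-a)$, so $a$ stays negative. If there is a zero and $a<1/4$ forever, then $\dot a\ge P-\epsilon_1e^{-\tau}$. This bounds all integrals of $P$ from above and contradicts Lemma A.1. ∎

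### A.3 Homogenization

Write $z=z^{(0)}(1,Z)$ and $\rho(Z)=20a-10$. Define

$$C(z)=|z^{(0)}|^2z^{(0)}\big(\rho(Z),\ \rho(Z)Z+V(Z)\big),\qquad\zeta=(1,Z^{\rm in}).$$

Each monomial in the parentheses has degree at most two in $Z$ and at most one in $\bar Z$. Hence $C$ is a homogeneous cubic polynomial map, and $C(iz)=iC(z)$.

Take a pseudo-orbit as in the proposition. Put $h_k=\sigma_k^2$ and $\tau_k=\sum_{j<k}h_j$. If $|Z_k|\le B_1$, then

$$\sigma_{k+1}=\sigma_k\big(1+h_k\rho(Z_k)+O(h_k\sigma_k^{1/4})\big),\qquad Z_{k+1}=Z_k+h_kV(Z_k)+O(h_k\sigma_k^{1/4}).\tag{9}$$

So the piecewise linear curve with $Z(\tau_k)=Z_k$ has defect $O(\sigma_k^{1/4})$ on $[\tau_k,\tau_{k+1}]$. For small $\sigma_*$, item 1 of Lemma A.2 and induction give $|Z_k|\le B_1$ for all $k$. This proves (a) for $B\ge1+B_1$.

As long as $a<1/4$, we have $\rho\le-5$. Then (9) gives $\sigma_k\le\sigma_0e^{-4\tau_k}$, and the defect is at most $\epsilon_2e^{-\tau}$. Item 2 of Lemma A.2 and induction prove (c).

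During the 20 time units after $a$ first reaches $1/4$, we have $\rho\le30$, so $\sigma_k\le e^{620}\sigma_0$. Afterwards, $\rho\ge5$, so $\sigma_{k+1}\ge\sigma_k+\sigma_k^3$. This proves (b) for $B>e^{620}$.

Finally, suppose the sequence is infinite. Then $\tau_k\to\infty$, since otherwise (9) would bound $\sigma_k$, and hence $h_k$, away from zero. The variable $a$ never reaches $1/4$, since $\sigma_k$ is bounded. So the defect is at most $\epsilon_2e^{-\tau}$ on $[0,\infty)$, and item 3 of Lemma A.2 shows that $\mathcal D$ has no integer zero. This proves (d). ∎

## Appendix B: Proof of Proposition 5.2

We realize $C$ as the cubic term of $T$ along its neutral directions. Prescribing jets on a center manifold is a known strategy for parabolic equations [16]. Here the free parameters are the moments of the weights.

### B.1 The Kernel and Its Linear Part

Write $\langle z,z'\rangle=\operatorname{Re}\bar z^\top z'$. Each node of $S$ carries a label

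$$(d,\phi,\chi)\in\{0,\pm\delta\}\times\mathbb Q[i]^p\times\mathbb Q[i]^p .$$

We use the antisymmetric kernel

$$a(s,s')=d-d'+\langle\phi,i\phi'\rangle+d'\langle\phi-\chi,\phi'\rangle-d\langle\phi,\phi'-\chi'\rangle .$$

For now, weights may be arbitrary real numbers. Let $\mathbb E$ denote the weighted sum. For $v\in\mathbb R^S$, put $e_j=\mathbb E[d^jv]$, $m_j=\mathbb E[d^j\phi v]$, and $n=\mathbb E[\chi v]$. Then

$$Av=de_0-e_1+\langle\phi,im_0+m_1\rangle-\langle\chi,m_1\rangle+d\langle\phi,n-m_0\rangle.\tag{10}$$

Define $\Phi z=\langle\phi,z\rangle\in\mathbb R^S$ and $Lv=dv+Av$, so that $T(v)=Lv+v\,Av$. We require

$$\begin{gathered}\mathbb E1=1,\qquad\mathbb Ed=0,\qquad\mathbb E\phi=\mathbb E[d\phi]=\mathbb E\chi=0,\\ \mathbb E[\phi\,\Phi z]=z,\qquad\mathbb E[d\phi\,\Phi z]=\mathbb E[\chi\,\Phi z]=0\quad\text{for all }z.\end{gathered}\tag{11}$$

By (10), these conditions give $A\mathbf 1=d$, in agreement with (5), and $L\Phi z=\Phi(iz)$.

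Call $\pi$ *regular* if (11) holds and all eigenvalues of $L$ on $\mathbb R^S/\operatorname{range}\Phi$ have modulus less than $1/2$. Regularity is an open condition among weights satisfying (11).

For regular $\pi$, the spectral projection gives a real-linear map $\ell:\mathbb R^S\to\mathbb C^p$ with $\ell\Phi=I$ and $\ell L=i\ell$. There is also a unique homogeneous quadratic map $K:\mathbb C^p\to\mathbb R^S$ with

$$K(iz)-LK(z)=\Phi z\cdot A\Phi z.\tag{12}$$

Indeed, $K\mapsto K(i\,\cdot)$ is an involution that commutes with $L$, and $\pm1$ are not eigenvalues of $L$. Define

$$N(z)=\Phi z\cdot AK(z)+K(z)\cdot A\Phi z,\qquad C_\pi(z)=-i\,\ell N(z).$$

Then

$$T(\Phi z+K(z))=\Phi(iz)+K(iz)+N(z)+O(|z|^4).\tag{13}$$

The maps $\ell$, $K$, and $C_\pi$ depend rationally on $\pi$. Adding nodes of weight zero affects neither regularity nor $C_\pi$.

We start from the following probability weights $\pi^{\rm b}$.

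- The label $d$ equals $0,\delta,-\delta$ with probabilities $1/2,1/4,1/4$.
- Independently of $d$, the $2p$ real coordinates of $\phi$ are independent, with law $(1,4,6,4,1)/16$ on $\{-2,\dots,2\}$.
- If $d\ne0$, then $\chi=0$. If $d=0$, then $\chi$ is $1+i$ times an independent copy of $\phi$.

We call the nodes with $d=0$ in this support the *grid*. No nonzero polynomial of degree at most four in $(\phi,\chi)$ vanishes on it. So signed weights on the grid can have any prescribed moments up to order four.

**Lemma B.1.** *For $\delta<1/2$, the weights $\pi^{\rm b}$ are regular, and*

$$\ell(d\,\Phi z)=-i\delta^2z,\qquad\ell(d^2\Phi z)=\tfrac12(\delta^2-\delta^4)z .$$

*Proof.* The conditions (11) follow from independence and symmetry. Put $h=\delta^2/2$ and $m'=m_2+h(n-m_0)$. By (10), replacing $v$ with $Lv$ transforms the moments as follows:

$$(e_0,e_1,e_2)\mapsto(0,\ e_2+he_0,\ he_1),\qquad(m_0,m_1,m',n)\mapsto(im_0+2m_1,\ m',\ 0,\ -m_1).$$

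Here we used $m_2\mapsto2hm_1+h(im_0+m_1)$. On the invariant subspace where all these moments vanish, $L$ is multiplication by $d$. So, apart from $\pm i$ on the range of $\Phi$, all eigenvalues have modulus at most $\delta$. The recursion also shows that $\ell v=m_0-2im_1-2m'$, which gives both formulas. ∎

### B.2 Prescribing the Cubic Term

Let $\mathcal P_j$ be the space of functions that agree on $\{d=0\}$ with a polynomial of degree at most $j$ in $(\phi,\chi)$. The ranges of $A$ and $L$ lie in $\mathcal P_1$.

A *correction* is a signed weight $\nu$ on $\{d=0\}$ that annihilates all polynomials of degree at most three in $(\phi,\chi)$, and all polynomials of degree at most four in $\phi$. Put

$$G_\nu(z)=\sum_s\nu(s)\,\chi\,\langle\phi,z\rangle\langle\phi,iz\rangle^2 .$$

**Lemma B.2.** *Let $\pi$ be regular and let $\nu$ be a correction. Then $\pi+\nu$ is regular, the restrictions of $A$ and $\ell$ to $\mathcal P_2$ are unchanged, and*

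$$C_{\pi+\nu}(z)=C_\pi(z)+\ell\big(d\,\Phi G_\nu(z)\big).$$

*Proof.* Primes denote the objects for $\pi+\nu$. The conditions (11) are preserved, and (10) gives $A'=A$ on $\mathcal P_2$. This space contains the ranges of $L$ and $L'$. So the two operators have the same characteristic polynomial, and $\ell'=\ell$ on $\mathcal P_2$.

By (12), $K(z)+\langle\phi,z\rangle\langle\phi,iz\rangle\in\mathcal P_1$. It follows that $K'=K$, that $N'=N$, and that

$$N(z)+\langle\phi,z\rangle\langle\phi,iz\rangle^2\in\mathcal P_2 .$$

Thus, for $v=N(z)$, the only moment in (10) that $\nu$ changes is $n$. This gives $L'N=LN-d\,\Phi G_\nu$, which lies in $\mathcal P_1$. Therefore

$$\ell'N=-i\ell'L'N=-i\ell L'N=\ell N+i\ell(d\,\Phi G_\nu).\qquad∎$$

**Lemma B.3.** *Every rational homogeneous cubic map equals $G_\nu$ for some rational correction $\nu$ on the grid. Moreover, after adding finitely many nodes, there is a rational correction $\nu^0$ such that $\pi^0=\pi^{\rm b}+\nu^0$ is positive and $C_{\pi^0}=C$.*

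*Proof.* Replacing $\phi$ with $e^{i\theta}\phi$ rotates the pair $(\langle\phi,z\rangle,\langle\phi,iz\rangle)$. The function $\cos\theta\sin^2\theta=(\cos\theta-\cos3\theta)/4$ contains both harmonics that occur in binary cubic forms. So its rotations span all such forms. Consequently, the forms $\langle\phi,z\rangle\langle\phi,iz\rangle^2$ span every cube $\langle\phi,z\rangle^3$, and hence every real cubic form in $z$. By density, rational $\phi$ suffice. Any rational homogeneous cubic map can therefore be written as

$$G(z)=\sum_j\chi_j\langle\phi_j,z\rangle\langle\phi_j,iz\rangle^2$$

with rational $\phi_j$ and $\chi_j$. Prescribe the corresponding moments of type $\chi\phi^3$ on the grid, and set all other moments up to order four to zero. This proves the first claim.

For the second claim, take $G=i\delta^{-2}(C-C_{\pi^{\rm b}})$. For a large integer $t$, add the nodes $(0,t^3\phi_j,t^4\chi_j)$, each with weight $t^{-13}$. They contribute exactly $G$, while their moments that a correction must annihilate are $O(1/t)$. Cancel those moments with grid weights of size $O(1/t)$ that have no moments of type $\chi\phi^3$. For large $t$, all weights are positive. Lemmas B.1 and B.2 give $C_{\pi^0}=C$. ∎

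We now add two more kinds of nodes.

- Two *starters* have labels $\pm(\delta,0,\zeta)$. They will push the central start in the direction $\zeta$. Let $S'$ consist of the starters and the support of $\pi^0$.
- Eight *probes* have labels $(0,(\Gamma\lambda,0,\dots,0),0)$, where $\lambda\in\{\pm1,\pm i,\pm1\pm i\}$. They will convert growth of $z$ into loss of positivity. The rational number $\Gamma\ge1$ is chosen below. Let $S$ be the union of $S'$ and the probes.

Define weights $\pi^\epsilon$ on $S$ from $\pi^0$ in three steps.

1. Move mass $\epsilon$ from each node $(\pm\delta,0,0)$ to the starter with the same value of $d$.
2. Give each probe weight $\epsilon^2$. Cancel the probes' moments up to order two with grid weights of size $O(\epsilon^2)$.
3. Add a correction on the grid that restores $C_{\pi^\epsilon}=C$.

The first two steps preserve (11) and change $C_\pi$ by $O(\epsilon)$. The map $z\mapsto\ell(d\,\Phi z)$ remains invertible. By Lemmas B.2 and B.3, the third step is possible with a correction of size $O(\epsilon)$. So for small rational $\epsilon>0$, the weights $\pi^\epsilon$ are positive, rational, and regular. These are the weights of the proposition, and we take $\eta=\epsilon^5$. We write $T^\epsilon$ for the associated map.

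### B.3 Dynamics near the Fixed Point

Near zero, we use the coordinates

$$v=\Phi z+K(z)+y,\qquad z\in\mathbb C^p,\quad y\in\ker\ell .$$

The next lemma applies both to $(S',\pi^0)$ and, uniformly for small $\epsilon$, to $(S,\pi^\epsilon)$.

**Lemma B.4.** *There are a norm and a radius $\varrho>0$ such that, if $0<|z|\le\varrho$, $\|y\|\le|z|^{5/2}$, and $\|v^+-T(v)\|_\infty\le|z|^4$, then*

$$|z^+-i(z+C(z))|\le\tfrac12|z|^{13/4},\qquad\|y^+\|\le\tfrac45|z^+|^{5/2},\qquad|z^+|^4\ge\tfrac12|z|^4 .$$

*Proof.* Choose a norm in which $L$ contracts $\ker\ell$ by the factor $2/3$ at $\epsilon=0$. For small $\epsilon$, the factor is at most $3/4$. Let $e=v^+-T(v)$. The coordinate map has a Lipschitz inverse, so (13) gives, for all small $z,y,e$,

$$\begin{aligned}z^+&=i(z+C(z))+O\big(|z|^4+|z|\|y\|+\|y\|^2+\|e\|\big),\\ \|y^+\|&\le\tfrac34\|y\|+O\big(|z|^3+|z|\|y\|+\|y\|^2+\|e\|\big).\end{aligned}\tag{14}$$

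Under the hypotheses, the two error terms are $O(|z|^{7/2})$ and $O(|z|^3)$. The claims follow for small $\varrho$. ∎

While the lemma applies, $i^{-k}z_k$ is a pseudo-orbit of $C$. We fix the remaining constants in the following order.

1. Let $\varrho'$ be the radius for $(S',\pi^0)$. Choose a small rational $\sigma'\le\min\{1,\sigma_*,\varrho'/B\}$.
2. Set $\Gamma=32/\sigma'$.
3. Scale the norm on $\mathbb R^S$ so that it dominates the norm of the restriction to $S'$. Let $\varrho$ be the resulting radius, and put $\sigma''=\min\{\sigma'/8,\varrho/B\}$.
4. Choose $\epsilon$ last.

### B.4 The Initial Transient

**Lemma B.5.** *If $\delta$ is smaller than an absolute constant, there is $\kappa\in\mathbb C$ with $|\kappa|\ge\delta^3$ and the following property. For small $\epsilon$, put $k_0=2\lceil\epsilon^{-1/4}\rceil$. Every sequence satisfying (6) has $\|v_k\|_\infty\le2\delta$ for $k\le k_0$, and*

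$$i^{-k_0}z_{k_0}=\epsilon\kappa\zeta+O(\epsilon^{7/4}),\qquad\|y_{k_0}\|\le|z_{k_0}|^{5/2}.$$

*Proof.* Let $\bar v_k$ be the orbit of $-d$ under $T^0$. In the computation of $\bar v_k$ and its first variation, all functions lie in $\mathcal P_1$. By Lemma B.2, we may use $\pi^{\rm b}$ in place of $\pi^0$ there.

Antisymmetry gives $\mathbb E[T(v)]=0$ for every $v$. By induction, $\bar v_k$ is a function of $d$ alone, and $A\bar v_k=-\mathbb E[d\bar v_k]$. Hence $\|\bar v_k\|_\infty\le\delta(3\delta)^k$.

Corrections do not act on $\bar v_k$. The starters change only its moment $n$, by $\epsilon j_k\zeta$, where $j_k=\bar v_k(\delta)-\bar v_k(-\delta)$. Thus

$$T^\epsilon(\bar v_k)=\bar v_{k+1}+\epsilon f_k+O(\epsilon^2),\qquad f_k=j_k(1+\bar v_k)\,d\,\Phi\zeta .$$

Define the first variation by $w_0=0$ and

$$w_{k+1}=Lw_k+\bar v_k\,Aw_k+w_k\,A\bar v_k+f_k.\tag{15}$$

Each $w_k$ has the form $\langle\phi,\alpha(d)\zeta\rangle+\langle\chi,\beta(d)\zeta\rangle$, with six complex coefficients $\alpha(d),\beta(d)$. By (10), $L$ acts on them by

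$$\alpha\mapsto d\alpha+i\,\mathbb E\alpha+\mathbb E[d\alpha]+d(\beta(0)-\mathbb E\alpha),\qquad\beta\mapsto d\beta-\mathbb E[d\alpha].$$

This matrix depends only on $\delta$. It has the simple eigenvalue $i$, and its other eigenvalues tend to zero with $\delta$. So its powers are bounded by an absolute constant for small $\delta$.

The coefficients of $f_k$ are $O(\delta^2(3\delta)^k)$, so those of $w_k$ are $O(\delta^2)$. Since $f_0=-2\delta(d-d^2)\Phi\zeta$, Lemma B.1 gives

$$\ell f_0=\big((1+2i)\delta^3-\delta^5\big)\zeta .$$

For $k\ge1$, the image under $\ell$ of the last three terms of (15) is $O(\delta^3(3\delta)^k)\,\zeta$. For $f_k$, this uses Lemma B.1 again. All these constants are absolute. Summing, we find that $i^{-k}\ell w_k\to\kappa\zeta$, where

$$\kappa=(2-i)\delta^3+O(\delta^4).$$

So for small $\delta$, we have $|\kappa|\ge\delta^3$ and $w_k=\Phi(i^k\kappa\zeta)+O(2^{-k})$.

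From now on $\delta$ is fixed. Products of consecutive derivatives $\mathrm DT^0(\bar v_k)$ are bounded, because $L$ is power bounded and $\sum_k\|\bar v_k\|<\infty$. As long as the remainder $r_k=v_k-\bar v_k-\epsilon w_k$ has norm at most $\epsilon$, it satisfies

$$r_{k+1}=\mathrm DT^0(\bar v_k)r_k+O(\epsilon^2).$$

Hence $r_k=O((k+1)\epsilon^2)=O(\epsilon^{7/4})$ for $k\le k_0$. This gives the bound on $v_k$. For $k_0/2\le k\le k_0$, it also gives

$$z_k=\epsilon i^k\kappa\zeta+O(\epsilon^{7/4}),\qquad y_k=O(\epsilon^{7/4}).$$

In this range, (14) reads $\|y_{k+1}\|\le\frac34\|y_k\|+O(\epsilon^{11/4})$. Therefore $\|y_{k_0}\|=O(\epsilon^{11/4})$, which is at most $|z_{k_0}|^{5/2}$ for small $\epsilon$. ∎

### B.5 Completion of the Proof

Take a sequence satisfying (6). By Lemma B.5, the hypotheses of Lemma B.4 and the initial conditions of Proposition 5.1 hold at time $k_0$. The bound on the errors in (6) halves at each step. So Lemma B.4 and part (a) of Proposition 5.1 propagate these hypotheses as long as $\sigma_k\le\sigma''$. During that time, $(i^{-k}z_k)_{k\ge k_0}$ is a pseudo-orbit.

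**No integer zero.** By (c), $\sigma_k\le\sigma_{k_0}=O(\epsilon)$ for all $k\ge k_0$. Hence $\|v_k\|_\infty\le2\delta$ for all $k$.

**An integer zero exists.** By (d), there is a first $k_1>k_0$ with $\sigma_{k_1}>\sigma''$. By (a), $\sigma_{k_1}\le2\sigma''$ and $\sigma_{k_1-1}\ge\sigma''/2$.

From time $k_1$ on, we use the coordinates of $v_k|_{S'}$ for the system $(S',\pi^0)$. At $\epsilon=0$ the probes have weight zero, so $T^0$, $\Phi$, $K$, and $\ell$ restrict to $S'$. The new coordinates at time $k_1$ therefore differ from $(z_{k_1},y_{k_1}|_{S'})$ by $O(\epsilon)$. The factors $1/2$ and $4/5$ in Lemma B.4 absorb this change. So the new $z_{k_1}$ continues the pseudo-orbit, with $\|y_{k_1}\|\le|z_{k_1}|^{5/2}$ and $\sigma''/2\le\sigma_{k_1}\le2\sigma''$.

Put $k_2=\lceil8\sigma'/(\sigma'')^3\rceil+2$, which does not depend on $\epsilon$. For $k_1\le k\le k_1+k_2$, the full vectors $v_k$ are bounded independently of $\epsilon$, since they arise from boundedly many steps of a quadratic map with bounded coefficients. Their restrictions to $S'$ therefore follow $T^0$ with errors $O(\epsilon)$.

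For small $\epsilon$, these errors are at most $(\sigma''/2)^4$, and $\sigma''/2\ge B\sigma_{k_0}$. Lemma B.4 for $(S',\pi^0)$ and part (b) now show that $\sigma_k$ increases by at least $(\sigma''/2)^3$ per step while $\sigma_k\le\sigma'$. So there is $k\le k_1+k_2-2$ with $\sigma'/4\le\sigma_k\le\sigma'/2$.

On $S'$, we have $v_k=\Phi z_k+O(\sigma_k^2)$ and $v_{k+1}=\Phi(iz_k)+O(\sigma_k^2)$. At a probe, (10) and (11) then give

$$Av_k=\langle\phi,iz_k\rangle+O(\Gamma\sigma_k^2)+O(\epsilon),\qquad Av_{k+1}=-\langle\phi,z_k\rangle+O(\Gamma\sigma_k^2)+O(\epsilon).$$

The constants in $O(\Gamma\sigma_k^2)$ depend only on $(S',\pi^0)$ and $B$, so they are known before $\sigma'$ is chosen.

One of the eight numbers $\lambda$ makes an angle of at most $\pi/8$ with $(1+i)z_k^{(0)}$. For that probe, both $\langle\phi,iz_k\rangle$ and $\langle\phi,z_k\rangle$ are at least $\Gamma\sigma_k\cos(3\pi/8)>\Gamma\sigma_k/3$. For small $\sigma'$ and then small $\epsilon$, it follows that

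$$Av_k\ge\Gamma\sigma_k/4\ge2,\qquad Av_{k+1}\le-2$$

at this probe.

Let $b_k$ be the value of $1+v_k$ there. Since $d=0$ at a probe, (6) gives $|b_{k+1}-1-b_k\,Av_k|\le\eta$. If $b_k\le0$, we are done. Otherwise, $b_{k+1}\ge1-\eta$, and so

$$b_{k+2}\le1-2(1-\eta)+\eta<0 .$$

This proves Proposition 5.2. ∎
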